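# Cyber-Attacks Hidden from the Equivalent Output Injection: Detection Limits of First-Order Sliding-Mode Observers under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack detectors built on a sliding mode observer (SMO) commonly monitor only its switching signal. This paper determines how much guaranteed detection is lost in this way, compared with using the measurements. The setting is a linear plant on a finite horizon, with known initial state, elementwise bounded noise and a first-order SMO with elementwise switching. Suppose that direct sensor attacks are Lipschitz and start from zero, and that the switching gain dominates the attack and the uncertainty. Then nothing is lost if and only if the linear observer gain maps the noisy channels into the unobservable subspace. Otherwise the loss amounts to an explicit, sharp inflation of the noise bound, which no increase of the switching gain removes. In the high-gain limit, the hidden attacks are characterized up to boundary cases, and the smallest threshold without false alarms is found for every smooth linear filter. For a vehicle platoon, a square wave on one sensor is shown to hide network attacks of any size, provided the actual noise keeps a margin from its bounds.

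## I. Introduction

Sliding mode observers are a standard tool for estimating faults and cyber-attacks [2]–[4]. Their switching signal compensates for whatever the model does not explain. Its filtered version, the equivalent output injection (EOI), therefore serves as a residual.

Keijzer and Ferrari [1] use the EOI to monitor a platoon under Cooperative Adaptive Cruise Control (CACC). They state that an attack leaves the EOI unchanged exactly when it leaves the measurements unchanged [1, Thm. 4]. Their argument is carried out without noise. In their design, however, the relative velocity sensor must reach the switching element unfiltered [1, Thm. 3], and its noise prevents ideal sliding. This raises the question studied here: *under bounded noise, can the switching signal guarantee detection of the same attacks as the measurements?*

The closest earlier works construct particular SMO-based detectors under noise and give sufficient conditions for detection [5]–[7]. In [8] an EOI threshold is set empirically. The accuracy of sliding-mode filters and differentiators is studied in [9], [10], and the averaging of relays by dither in [11], [12]. To the author's knowledge, no limit valid for all detectors that use the switching signal has been given.

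For the setting of Section II, the contributions are as follows:

- For regular attacks and a dominating switching gain, those that can escape every such detector are enclosed between explicit convex sets. These agree up to boundary cases as the gain grows.
- Under the same conditions, the loss relative to the measurements is computed sharply, and the observers without loss are identified.
- The smallest valid threshold is found in the high-gain limit for every smooth linear filter. For the relative velocity channel of [1] it is found at finite gain.
- An attack on two channels of the platoon is constructed that needs no vehicle model and can have any size. If the noise keeps a stated margin, it produces exactly a healthy switching signal.

## II. System and Detector Model

Signals are bounded and measurable on $[0,T]$, and relations between them hold almost everywhere. Absolute values, inequalities and maxima are elementwise, as are products and quotients of two vectors.

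### A. Plant and Observer

The plant and the observer are

$$
\dot x=Ax+Bu+E\eta+F\Delta,\qquad y=Cx+\zeta+\Delta y, \tag{1}
$$

$$
\dot{\hat x}=A\hat x+Bu-Le_y+G\nu,\qquad e_y=C\hat x-y,\qquad \nu\in-\rho\,\mathrm{Sgn}(e_y). \tag{2}
$$

Here $\alpha=(\Delta,\Delta y)$ is the attack, $CG=I$, $\rho$ is a positive vector, and $\mathrm{Sgn}(0)=[-1,1]$. The observer of [1] is the case

$$
C=[\,0\ \ I\,],\qquad G=C^\top,\qquad L=\begin{bmatrix}A_{12}\\ A_{22}-A_{22}^s\end{bmatrix}.
$$

**Assumption 1.** The observer starts from $\hat x(0)=x(0)$. The uncertainty and the noise are arbitrary elements of $\mathcal H=\{\eta:|\eta|\le\bar\eta\}$ and $\mathcal Z=\{\zeta:|\zeta|\le\bar\zeta\}$.

Channel $j$ is called *noisy* if $\bar\zeta_j>0$. Sensors that are filtered as in [1], [4] have $\bar\zeta_j=0$, and their noise is part of $\eta$.

A solution of (1)–(2) is called a *run*. It is *healthy* if $\alpha=0$. Runs exist by the standard theory of differential inclusions [13]. They are also unique for given inputs. To see this, let $P=I-GC$ and let $\delta$ be the difference of two observer states. As Sgn is monotone, Gronwall's inequality applies to $\|P\delta\|^2+\|C\delta\|^2$.

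Define $(\mathcal Lv)(t)=\int_0^t\ell(t-\tau)v(\tau)\,d\tau$ with $\ell(t)=Ce^{At}L$. Define $\mathcal E,\mathcal F,\mathcal G$ in the same way from $E,F,G$. The *signature* of the attack is its effect on the output,

$$
\phi=\mathcal F\Delta+\Delta y .
$$

Let $e=\hat x-x$ and $m=Ce-\Delta y$. By variation of constants, the linear equations in (1)–(2) amount to

$$
\mathcal G\nu=\phi+\mathcal E\eta+m+\mathcal Le_y,\qquad m=e_y+\zeta. \tag{3}
$$

Thus signals $\eta\in\mathcal H$, $\zeta\in\mathcal Z$, $e_y$ and $\nu$ form a run exactly when (3) holds and $\nu\in-\rho\,\mathrm{Sgn}(e_y)$.

### B. Considered Detectors

An *output detector* is any alarm rule based on $(u,y)$. An *injection detector* is any alarm rule based on $\nu$. The latter class includes EOI thresholds that adapt to the switching times, as in [1], [5]. A detector is *sound* if it raises no alarm on any healthy run.

**Definition 1.** An attack is *output-masked* if some run under it has the same $(u,y)$ as a healthy run. It is *injection-masked* if some run under it has the same $\nu$ as a healthy run.

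This is the usual notion of indistinguishability in guaranteed detection [14], [15]. If an attack is masked, there is an admissible noise and uncertainty for which all sound detectors of the class miss it. If it is not masked, the sound detector that alarms on all non-healthy data always finds it.

Since $\mathcal H$ and $\mathcal Z$ are convex and symmetric, (1) gives

$$
\text{output-masked}\iff \phi\in2(\mathcal{EH}+\mathcal Z). \tag{4}
$$

### C. Considered Attacks and Gains

**Definition 2.** An attack is *regular* if $\Delta y$ is Lipschitz and $\Delta y(0)=0$.

On a filtered channel, every such $\Delta y_j$ can be produced by a bounded attack ahead of the filter. Regular attacks therefore fit the attacker model of [1].

For a regular attack write $e=\xi+G(m+\Delta y)$, where $\xi=Pe$. Then (3) is equivalent to

$$
\begin{aligned}
&\dot\xi=Pf,\qquad \dot m=g+\nu,\qquad \xi(0)=0,\quad m(0)=0,\\
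&f=A\xi+AG(m+\Delta y)-L(m-\zeta)-E\eta-F\Delta,\qquad g=Cf-\Delta\dot y .
\end{aligned} \tag{5}
$$

Eliminating $\xi$ makes $g=g[m,\zeta,\eta,\alpha]$ a causal linear function of its arguments. Let $\gamma$ be the essential supremum of $|g[m,\zeta,\eta,\alpha']|$ over time and over $m,\zeta\in\mathcal Z$, $\eta\in\mathcal H$ and $\alpha'\in\{0,\alpha\}$. This vector is finite and does not depend on $\rho$.

**Assumption 2.** The attack is regular and $\rho>\gamma$.

This is the counterpart of the gain conditions in [1, Lemmas 1 and 2]. If it holds for an attack, it also holds for the healthy system.

## III. Sliding Motion under Noise

This section describes what replaces the identity $e_y=0$ when noise is present. The first lemma is the error bound of [5], proved here for completeness.

**Lemma 1.** *Under Assumptions 1 and 2, every run satisfies $|m|\le\bar\zeta$, and hence $|g|\le\gamma$.*

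*Proof.* There is an $\epsilon>0$ such that $|g|<\rho$ as long as $|m|\le\bar\zeta+\epsilon$. During that time, $m_j>\bar\zeta_j$ implies $e_{y,j}>0$ and so $\dot m_j=g_j-\rho_j<0$. The case $m_j<-\bar\zeta_j$ is symmetric. As $m(0)=0$, the bound $|m|\le\bar\zeta$ is never violated. ∎

Lemma 1 bounds $m$ and $\zeta$ separately. The next lemma shows that, on average, the noise and the output error share a single budget. Define

$$
\mathcal K=\{(w,q):|w|+|q|\le\bar\zeta\},\qquad \kappa=\frac{\bar\zeta\,(\bar\zeta+\gamma T)}{\rho}.
$$

**Lemma 2.** *Under Assumptions 1 and 2, for every run there is a pair $(w,q)\in\mathcal K$ with $w+q=m$ and*

$$
\Big|\int_0^t(e_y-q)\,d\tau\Big|\le\kappa\qquad\text{for all }t\in[0,T].
$$

*Proof.* Fix a channel and drop its index. Let $\sigma=-\nu/\rho\in\mathrm{Sgn}(e_y)$. Then

$$
2e_y\le(1+\sigma)(\bar\zeta+m). \tag{6}
$$

Indeed, if $e_y>0$ then $\sigma=1$ and $e_y=m-\zeta\le m+\bar\zeta$. If $e_y\le0$, the right side is nonnegative by Lemma 1.

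Put $v=2e_y-m$, so that (6) reads $v\le\bar\zeta+\sigma(\bar\zeta+m)$. By (5), $\rho\sigma=g-\dot m$. Hence, for $t_1<t_2$,

$$
\int_{t_1}^{t_2}\sigma(\bar\zeta+m)\,dt
=\frac1\rho\int_{t_1}^{t_2}g\,(\bar\zeta+m)\,dt-\frac{1}{2\rho}\Big[(\bar\zeta+m)^2\Big]_{t_1}^{t_2}\le2\kappa .
$$

The same argument applies with all signs reversed. So $V(t)=\int_0^tv\,d\tau$ satisfies

$$
|V(t_2)-V(t_1)|\le\bar\zeta\,|t_2-t_1|+2\kappa .
$$

The standard Lipschitz envelope $\tilde V(t)=\min_{\tau\in[0,T]}\big(V(\tau)+\bar\zeta|t-\tau|\big)$ therefore obeys $0\le V-\tilde V\le2\kappa$. Its derivative $\tilde v$ satisfies $|\tilde v|\le\bar\zeta$ and $|\int_0^t(v-\tilde v)\,d\tau|\le2\kappa$.

Set $q=(m+\tilde v)/2$ and $w=(m-\tilde v)/2$. Then $|w|+|q|=\max(|m|,|\tilde v|)\le\bar\zeta$ and $e_y-q=(v-\tilde v)/2$. ∎

**Remark 1.** Intuitively, the switching term drives $m$ to a local median of the noise, while the linear term responds to its local mean $w$. For any distribution on $[-\bar\zeta,\bar\zeta]$, these satisfy $|w|+|m-w|\le\bar\zeta$. Lemma 2 is a dynamic version of this elementary fact, and it needs no separation of time scales.

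## IV. Cyber-Attack Classification

In this section the injection-masked attacks are characterized and then compared with (4). For $0\le\lambda\le1$ define the convex set

$$
\mathcal M_\lambda=\big\{\,2\big(\mathcal E\eta+w+q+\mathcal Lq\big):\ \eta\in\mathcal H,\ (w,q)\in\lambda\mathcal K\,\big\}.
$$

Restricting $\mathcal M_1$ to $q=0$ gives the set in (4). Let $\Lambda=|\ell(0)|+\int_0^T|\dot\ell|\,dt$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *If $\phi\in\mathcal M_\lambda$ for some $\lambda<1$, the attack is injection-masked for every $\rho>\gamma$. If $\phi$ has such a representation with $w=0$, the healthy and the attacked run can be given the same noise $\zeta$.*
2. *If the attack is injection-masked, then $|\phi-\phi'|\le2\Lambda\kappa$ for some $\phi'\in\mathcal M_1$.*
3. *If $\phi\notin\mathcal M_1$, the attack is not injection-masked once $\min_j\rho_j$ is large enough.*

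*Proof.* **1)** Write $\phi=2(\mathcal E\eta_0+w+q+\mathcal Lq)$ with $\eta_0\in\mathcal H$ and $(w,q)\in\lambda\mathcal K$. Put $\epsilon=(1-\lambda)\bar\zeta/3$.

First, a midpoint of the two runs is constructed. Let $c$ solve

$$
\dot c=g[c,\,c-r,\,0,\,\alpha/2]+\nu,\qquad c(0)=0, \tag{7}
$$

where $r$ and $\nu$ are chosen as follows.

- If $\bar\zeta_j=0$, take $r_j=0$ and $\nu_j=-g_j$, so that $c_j=0$.
- If $\bar\zeta_j>0$, take $\nu_j=-\rho_j\sigma_j$ and $r_j=\sigma_j(|q_j|+\epsilon_j)$. The sign $\sigma_j$ starts at $+1$. It changes to $-1$ when $c_j$ reaches $-\epsilon_j$, and back to $+1$ when $c_j$ reaches $\epsilon_j$.

Between switches, (7) together with its internal state $\xi$ is a linear differential equation. As long as $|c|\le2\epsilon$, both $|c|$ and $|c-r|$ are at most $\bar\zeta$. By linearity in the attack, this gives $|g|\le\gamma<\rho$.

Each noisy $c_j$ thus moves towards its next switching level, with speed at most $2\rho_j$. It follows that $|c|\le\epsilon$ and that switches of channel $j$ are at least $\epsilon_j/\rho_j$ apart. The solution therefore exists on all of $[0,T]$. By the equivalence of (5) and (3),

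$$
\mathcal G\nu=\phi/2+c+\mathcal Lr. \tag{8}
$$

Now define

$$
\eta^\pm=\pm\eta_0,\qquad e_y^\pm=r\pm q,\qquad \zeta^\pm=c-r\pm w,\qquad m^\pm=c\pm(w+q).
$$

Both noises are admissible, since $|\zeta^\pm|\le2\epsilon+|q|+|w|\le\bar\zeta$. On a noisy channel, both $e^\pm_{y,j}$ have the strict sign $\sigma_j$. On the other channels they vanish and $|\nu_j|<\rho_j$. Hence $\nu\in-\rho\,\mathrm{Sgn}(e_y^\pm)$. Finally, by (8),

$$
\mathcal E\eta^\pm+m^\pm+\mathcal Le_y^\pm=c+\mathcal Lr\pm\phi/2=\mathcal G\nu-\phi/2\pm\phi/2 .
$$

By (3), the upper signs give a healthy run and the lower signs give a run under the attack. The two runs share $\nu$, and $\zeta^+=\zeta^-$ if $w=0$.

**2)** Take a healthy run $(+)$ and an attacked run $(-)$ with the same $\nu$. Subtracting their equations (3) gives

$$
\phi=\mathcal E(\eta^+-\eta^-)+(m^+-m^-)+\mathcal L(e_y^+-e_y^-). \tag{9}
$$

Apply Lemma 2 to both runs, and let $\phi'$ be the right side of (9) with $e_y^\pm$ replaced by $q^\pm$. Then $\phi'\in\mathcal M_1$, because $\mathcal H$ and $\mathcal K$ are convex and symmetric. Integration by parts gives $|\mathcal L(e_y^\pm-q^\pm)|\le\Lambda\kappa$.

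**3)** The set $\mathcal M_1$ is the image of a weakly compact subset of $L^2$ under a bounded linear map, so it is closed in $L^2$. Thus $\phi$ has a positive distance from it. Since $\kappa\to0$ as $\min_j\rho_j\to\infty$, statement 2) applies. ∎

**Remark 2.** On the noisy channels, the runs constructed above switch finitely often and never have $e_{y,j}=0$. Taking $\eta_0=0$, $w=0$ and a nonzero Lipschitz $q$ with $q(0)=0$ gives an attack that changes $y$ but leaves $\nu$ unchanged, under one and the same noise. So the equivalence in [1, Thm. 4] does not extend to all bounded noises.

The loss in guaranteed detection is measured by the inflated noise bound

$$
\tilde\zeta=\bar\zeta+\Big(\int_0^T|Ce^{At}L|\,dt\Big)\bar\zeta . \tag{10}
$$

**Theorem 2.** *Let Assumption 1 hold.*

1. *Every output-masked attack is injection-masked. Under Assumption 2, every injection-masked attack is output-masked when $\bar\zeta$ is replaced by $\tilde\zeta$.*
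2. *No entry of $\tilde\zeta$ can be lowered. If $\zeta^*\ge0$ and $\zeta_i^*<\tilde\zeta_i$ for some $i$, there is a regular attack that is injection-masked for every $\rho>\gamma$ but is not output-masked under the bound $\zeta^*$.*
3. *The two notions coincide for all attacks and gains satisfying Assumption 2 if and only if, for every noisy channel $j$, column $j$ of $L$ lies in the unobservable subspace of $(A,C)$.*

*Proof.* **1)** Equal data $(u,y)$ produce equal $\nu$. For the converse, consider (9). By Lemma 1, $|m^+-m^-|\le2\bar\zeta$ and $|e_y^\pm|\le2\bar\zeta$. As the runs share $\nu$, the errors $e^+_{y,j}$ and $e^-_{y,j}$ never have strictly opposite signs. Therefore $|e_y^+-e_y^-|\le2\bar\zeta$. The sum of the last two terms of (9) is thus bounded by $2\tilde\zeta$, and (4) applies.

**2)** Let $\eta_0\in\mathcal H$ maximize $(\mathcal E\eta)_i(T)$. Choose a Lipschitz $q\in\mathcal Z$ with $q(0)=0$ and $q_i(T)=\bar\zeta_i$, such that each $q_j(t)$ is close in $L^1$ to $\bar\zeta_j\,\mathrm{sgn}\,\ell_{ij}(T-t)$. Then $(q+\mathcal Lq)_i(T)$ is as close to $\tilde\zeta_i$ as desired. So $q$ and $\lambda<1$ can be chosen such that

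$$
\phi=2\big(\mathcal E\eta_0+\lambda(q+\mathcal Lq)\big)\quad\text{has}\quad\phi_i(T)>2(\mathcal E\eta_0)_i(T)+2\zeta_i^* .
$$

The attack $\alpha=(0,\phi)$ is regular, and Theorem 1 shows that it is injection-masked. For every $\eta\in\mathcal H$, the continuous function $(\phi-2\mathcal E\eta)_i$ exceeds $2\zeta^*_i$ near $T$. Hence (4) fails for the bound $\zeta^*$.

**3)** By 1) and 2), the notions coincide exactly when $\tilde\zeta=\bar\zeta$. By (10), this means that the noisy columns of $Ce^{At}L$ vanish identically. ∎

**Remark 3.** During ideal sliding the linear gain $L$ has no effect. Theorem 2 shows that under noise it is the only source of loss for regular attacks. Utkin's observer [2], in which $L=0$ and the error is stabilized through $G$, loses nothing. For it, (3) and Lemma 1 show that the test $\mathcal G\nu\notin\mathcal{EH}+\mathcal Z$ is sound. Under Assumption 2, this test finds every attack that is not output-masked.

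## V. Detection Threshold

This section derives thresholds for a filter $J(\nu)=\int_0^T\mu^\top\nu\,dt$ with a continuously differentiable weight $\mu$. An entry of the EOI with bandwidth $\omega$ corresponds to the weight $\omega e^{-\omega(T-t)}$ on one channel.

Define $\pi$, $\psi$ and $\beta$ by

$$
-\dot\pi=A^\top\pi+C^\top\psi,\quad \pi(T)=C^\top\mu(T),\quad \psi=-\dot\mu-G^\top A^\top\pi,\quad \beta=L^\top\pi. \tag{11}
$$

Since $CG=I$, it follows that $G^\top\pi=\mu$. For continuous $z$ let $\langle z\rangle=\mu(T)^\top z(T)+\int_0^T\psi^\top z\,dt$. Finally, set

$$
\begin{aligned}
J^*&=|\mu(T)|^\top\bar\zeta+\int_0^T\Big(\max\big(|\psi|,|\psi+\beta|\big)^\top\bar\zeta+|E^\top\pi|^\top\bar\eta\Big)dt,\\
\varepsilon&=\Big(|\beta(T)|+\int_0^T|\dot\beta|\,dt\Big)^{\!\top}\kappa .
\end{aligned}
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *Every run satisfies $|J(\nu)-\langle\phi\rangle|\le J^*+\varepsilon$. In particular, the test $|J(\nu)|>J^*+\varepsilon$ is sound.*
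2. *The smallest sound threshold on $|J(\nu)|$ tends to $J^*$ as $\min_j\rho_j\to\infty$.*
3. *If $\phi\notin\mathcal M_1$, there is a weight $\mu$ whose test detects the attack in every run, once $\min_j\rho_j$ is large enough.*

*Proof.* **1)** Let $\dot\chi=A\chi+v$ with $\chi(0)=0$. Integrating $\frac{d}{dt}(\pi^\top\chi)$ gives $\langle C\chi\rangle=\int_0^T\pi^\top v\,dt$. Applied to (3), this yields

$$
J(\nu)-\langle\phi\rangle=\mu(T)^\top m(T)+\int_0^T\big(\psi^\top m+\beta^\top e_y+\pi^\top E\eta\big)dt .
$$

By Lemma 2 and integration by parts, replacing $e_y$ by $q$ changes the right side by at most $\varepsilon$. The bound then follows from $\psi^\top m+\beta^\top q=\psi^\top w+(\psi+\beta)^\top q$ and $(w,q)\in\mathcal K$.

**2)** The upper bound follows from 1). For the lower bound, take a pair in $\mathcal K$ that maximizes $\psi^\top w+(\psi+\beta)^\top q$ at each time. Approximate it in $L^1$ by a Lipschitz pair in $\mathcal K$ that vanishes at $t=0$ and has $(w+q)(T)=\bar\zeta\,\mathrm{sgn}\,\mu(T)$. Scale this pair by $\lambda<1$, and let $\eta_0=\bar\eta\,\mathrm{sgn}(E^\top\pi)$.

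For any $\delta>0$, this gives a regular attack $(0,\phi_\delta)$ with $\phi_\delta\in\mathcal M_\lambda$ and $\langle\phi_\delta\rangle\ge2J^*-\delta$. For large $\rho$, Theorem 1 provides a run under this attack whose $\nu$ is also healthy. By 1), it has $J(\nu)\ge J^*-\delta-\varepsilon$. Let $\rho$ grow, and then let $\delta\to0$.

**3)** As $\mathcal M_1$ is closed, convex and bounded in $L^2$, there is a continuous $\psi$ with

$$
\int_0^T\psi^\top\phi\,dt>\sup_{z\in\mathcal M_1}\int_0^T\psi^\top z\,dt .
$$

Solve the first equation of (11) with $\pi(T)=0$, and put $\mu=G^\top\pi$. Then (11) holds, and the inequality reads $\langle\phi\rangle>2J^*$. By 1), $J(\nu)>J^*+\varepsilon$ once $\varepsilon$ is small. ∎

Bounding $m$ and $\zeta$ independently would put $|\psi+\beta|+|\beta|$ in place of the maximum in $J^*$. That term can be three times as large. Moreover, by Theorems 1 and 3, adapting a threshold to the switching times brings no gain in guaranteed detection over suitable fixed linear tests, in the high-gain limit and apart from boundary cases.

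## VI. Application to the CACC Platoon

In this section the results are applied to the design of [1]. All numbers are evaluated from the formulas, and no simulation is used.

### A. Scenario and Parameters

Car $i$ measures the relative velocity $v=v_{i-1}-v_i$ directly, on channel 1. The gap $d$ and its own velocity and acceleration pass through filters of bandwidth $\omega_f$, on channels 2 to 4. The attack $\Delta u$ acts on the communicated input, and $\Delta y_1$ acts on channel 1.

Take $A_{22}^s=-kI$. The unmeasured coordinates are not specified in [1]. Here they are $(d,a_{i-1},v_i,a_i)$ and an absolute position, which affects no output. The error dynamics are then

$$
\hat\tau\dot e_a=-e_a-\eta_1+\Delta u,\qquad \dot e_v=e_a-ke_{y,1}+\nu_1,\qquad e_{y,1}=e_v-\zeta_1-\Delta y_1, \tag{12}
$$

$$
\dot e_d=\zeta_1+\Delta y_1,\qquad \dot e_{y,2}=-ke_{y,2}+\omega_f(e_d-\zeta_d)+\nu_2. \tag{13}
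$$

Here $e_a$ is the error in $a_{i-1}$, $\hat\tau$ is the estimated engine time constant of car $i-1$, and $\zeta_d$ is the range noise, with $|\zeta_d|\le\bar\zeta_d$. Channels 3 and 4 depend only on their own sensor noise.

System (12) is itself the error system of a pair (1)–(2), with $\ell(t)=k$ and $F=-E$. For $|\Delta u|\le U$ and $\Delta y_1=0$, it has $\gamma\le U+\bar\eta_1+2k\bar\zeta_1$ for every $T$.

**Table I.** Parameters taken from [1], in SI units.

| $k$ | $\omega$ | $\rho_1$ | $\bar\eta_1$ | $\bar\zeta_1$ | $\bar\zeta_d$ | $h$ | $k_p$ | $k_d$ | $\tau_i$ | nominal gap |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 11.5 | 1 | 0.3 | 0.15 | 0.7 | 0.2 | 0.7 | 0.1 | 7.45 |

The controller is that of [16] as written in [1], with headway $h$. The rate of the spacing error is formed from the measured $v$ and $a_i$. The loss of gap $\delta_d$ caused by the attack obeys

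$$
(hs+1)(\tau_is^3+s^2+hk_ds+hk_p)\,\delta_d=\Delta u+hk_d\,\Delta y_1 .
$$

This system is stable for the values in Table I. If $\Delta u\equiv U$ and $\Delta y_1$ is periodic with zero mean, the long-run mean loss of gap is $U/(hk_p)$.

### B. Exact Threshold

Let $\dot\nu_{\rm fil}=\omega(\nu_1-\nu_{\rm fil})$ with $\nu_{\rm fil}(0)=0$, and put $b=\rho_1-\bar\eta_1$.

**Theorem 4.** *Let $\rho_1>\bar\eta_1+2k\bar\zeta_1$ and $0<k\le2\omega$. The supremum of $|\nu_{\rm fil}|$ over all times and all healthy runs is $\rho_1-b\,e^{-2\omega\bar\zeta_1/b}$.*

*Proof.* Let $X=\omega(\bar\zeta_1+e_v)/b$ and $p=\rho_1-\nu_1\ge0$. By Lemma 1, $0\le X\le2\omega\bar\zeta_1/b$. Inequality (6) and $k/(2\rho_1)\le\omega/b$ give $ke_{y,1}\le pX$. By (12), $\dot e_v\ge b-p(1+X)$. Hence $Y=be^{-X}$ satisfies

$$
\dot Y\le-\omega Y+\omega p(1+X)e^{-X}\le\omega(p-Y).
$$

The function $\rho_1-\nu_{\rm fil}$ satisfies the outer relation with equality and starts above $Y$. So $\nu_{\rm fil}\le\rho_1-Y$. Together with symmetry, this proves the upper bound.

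For sharpness, take $\eta_1=\bar\eta_1$, so that $e_a\to-\bar\eta_1$. Any $e_v$ with $e_v(0)=0$, $|e_v|\le\bar\zeta_1$ and $|\dot e_v|\le b$ belongs to a run with $\zeta_1=e_v$ and $\nu_1=\dot e_v-e_a$. Let $e_v$ move to $-\bar\zeta_1$, wait there, and then rise to $\bar\zeta_1$ at rate $b$. As the waiting time grows, the final value of $\nu_{\rm fil}$ tends to $\bar\eta_1+b(1-e^{-2\omega\bar\zeta_1/b})$, which is the stated value. ∎

For Table I, the smallest sound constant threshold on this channel is about $1.583$.

### C. Attack on the Network

**Theorem 5.** *Let $\Delta u\equiv U\ge0$, let no sensor be attacked, and let $\rho_1>U+\bar\eta_1+2k\bar\zeta_1$.*

1. *The attack is output-masked for every $T$ if and only if $U\le2\bar\eta_1$.*
2. *It is injection-masked for every $T$ if $U<2\bar\eta_1+2k\bar\zeta_1$. It is not injection-masked for large $T$ if $U>2\bar\eta_1+2k\bar\zeta_1$.*

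*Proof.* In (12), $|\phi(T)|=UT_*$ and $|(\mathcal E\eta_1)(T)|\le\bar\eta_1T_*$, where $T_*=T-\hat\tau(1-e^{-T/\hat\tau})$. By (4), output-masking requires $(U-2\bar\eta_1)T_*\le2\bar\zeta_1$. By Theorem 2, injection-masking requires $(U-2\bar\eta_1)T_*\le2\bar\zeta_1(1+kT)$. Letting $T\to\infty$ proves both necessary conditions.

If $U\le2\bar\eta_1$, the attack is output-masked, because it enters in the same way as $-\eta_1$. It is then also injection-masked.

It remains to consider $U=2\bar\eta_1+2\lambda k\bar\zeta_1$ with $0<\lambda<1$. Let

$$
\dot q+kq=-\lambda k\bar\zeta_1(1-e^{-t/\hat\tau}),\qquad q(0)=0 .
$$

Then $|q|\le\lambda\bar\zeta_1$ and $\phi=2(\mathcal E(-\bar\eta_1)+q+\mathcal Lq)$. Theorem 1, applied to (12) with $w=0$, gives a healthy and an attacked run with equal $\nu_1$ and equal $\zeta_1$. Give both runs the same noise on the other sensors. By (13), the remaining entries of $\nu$ agree as well. ∎

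For Table I, the limit of guaranteed detection moves from $2$ to $2.6\ \mathrm{m/s^2}$. The difference corresponds to $4.3$ m of gap. It persists when $\bar\eta_1=0$, in which case the measurements expose every nonzero constant attack.

### D. Attack on the Network and One Sensor

Let $S$ be a $\pm1$ square wave with period $\theta$ and equal half-periods. The following attack is bounded, as the attacker model of [1] requires, but it is not regular.

**Theorem 6.** *Let $|\Delta u|\le U$ and $\Delta y_1=MS$. Suppose that, for some $\zeta_0\ge0$,*

$$
M>\frac{U+\bar\eta_1}{k}+2\bar\zeta_1+(kM+\rho_1)\frac\theta2,\qquad
\bar\zeta_1>3\zeta_0+(k\bar\zeta_1+\rho_1)\frac\theta2. \tag{14}
$$

*Then the attack is not output-masked. Nevertheless, in every run under it with $|\zeta_d|\le\bar\zeta_d-M\theta/2$, the following hold.*

1. *Each entry of $\nu$ equals that of some healthy run. Hence no sound detector that tests the entries separately raises an alarm.*
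2. *If also $|\zeta_1|\le\zeta_0$, all of $\nu$ equals that of one healthy run. Hence no sound injection detector raises an alarm.*

*Proof.* As $t\downarrow0$, $|\phi_1(t)|\to M>2\bar\zeta_1$, while $\mathcal E\eta\to0$. So (4) fails.

Next, consider (12) with $|e_a|\le\bar a$ and $\zeta_1+\Delta y_1=n+NS$, where $|n|\le\bar n$ and $N>0$. It is claimed that

$$
N>\bar a/k+2\bar n+(kN+\rho_1)\theta/2\quad\Longrightarrow\quad\nu_1=\rho_1S. \tag{15}
$$

Substituting $\nu_1=\rho_1S$ gives $\dot e_v=-ke_v+e_a+kn+(kN+\rho_1)S$. The integral of $S$ over any interval is at most $\theta/2$ in magnitude. By the second mean value theorem, the same bound holds for $\int_0^te^{-k(t-\tau)}S(\tau)\,d\tau$. Therefore

$$
|e_v-n|\le\bar a/k+2\bar n+(kN+\rho_1)\theta/2<N .
$$

So $e_{y,1}=e_v-n-NS$ has the sign of $-S$, and the substitution defines a run. Uniqueness of runs proves (15).

By (14) and (15), every run under the attack has $\nu_1=\rho_1S$. The same holds for every healthy run with $\eta_1=0$ and noise $n+NS$, where $N=\bar\zeta_1-\zeta_0$ and $|n|\le\zeta_0$.

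For 1), take $n=0$ to reproduce $\nu_1$. By (13), the other entries are reproduced by the healthy run with the actual noises, except that the range noise is $\zeta_d-M\int_0^tS\,d\tau$. This noise is admissible.

For 2), take $n=\zeta_1$ and the range noise $\zeta_d-(M-N)\int_0^tS\,d\tau$, which is admissible as well. Keep the noise on channels 3 and 4. This healthy run has the same $\nu_1$ and the same $e_d-\zeta_d$ as the attacked run, and hence the same $\nu$. ∎

For any $U$ and any $\zeta_0<\bar\zeta_1/3$, conditions (14) are met by taking $M$ large and then $\theta$ small. The required margin $M\theta/2$ can be made arbitrarily small in this way. The attacker needs no vehicle model, no measurements and no access to the range sensor.

For Table I, the values $U=5$, $M=7$, $\theta=0.02$ and $\zeta_0=0.06$ satisfy (14), and the range noise may be up to $0.08$ m. The mean loss of gap in the linear model is $35.7$ m, against a nominal gap of $7.45$ m. The very limited harm observed in [1] for an undetected non-stealthy attack is therefore not a property of the whole class. The freezing of a relay by dither is classical [11], [12]. The point of Theorem 6 is that the resulting switching signal is exactly a healthy one.

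## VII. Conclusion

The switching signal of a first-order SMO has been compared with the measurements as a basis for attack detection under bounded noise. For regular attacks and a dominating switching gain, the two guarantee detection of the same attacks exactly when the linear gain on the noisy channels is unobservable. Otherwise the loss is given sharply by (10). The same analysis yields the hidden attacks, up to boundary cases, and the optimal thresholds in the high-gain limit.

For the CACC platoon of [1], the linear gain enlarges the hidden constant network attack by $2k\bar\zeta_1$. If the relative velocity sensor can also be attacked without a rate bound, and the noise keeps a margin, attacks of any size can be hidden. A detector for this design should therefore monitor the output error in addition to the EOI.

Unit-vector injections, higher-order SMOs and sampled implementations are not covered by these results and are left for future research.
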